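\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\idx}{\boldsymbol i}
\newcommand{\fb}{\underline f}
\newcommand{\Capa}{\mathsf{Cap}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\proj}{proj}

\title{Quantum Query Algorithms for\\ Multiperiod Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study martingale optimal transport with $m$ dates and $n$ states per date. The prices and marginals are known and admit a martingale coupling. The payoff is an arbitrary path-dependent tensor with $N=n^m$ entries in $[0,1]$, accessed by queries. For one asset, the martingale condition adds about $N/n$ equations to the $mn$ marginal equations. We show that they add almost nothing to the quantum query complexity. For one asset, $n\ge4$, and any number of dates, we construct an exactly feasible, sparse, $\varepsilon$-optimal martingale coupling with
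$\sqrt{Nn}\,\Lambda^{O(1)}e^{O(\sqrt{m\log\Lambda})}$
queries, where $\Lambda=m\varepsilon^{-1}\log n$. This is $\sqrt{Nn}\,N^{o(1)}$ whenever $1/\varepsilon=N^{o(1)}$, even if $n$ stays fixed. For any fixed numbers of assets and dates, $\widetilde O(\sqrt{Nn}/\varepsilon^2)$ queries suffice. Neither result assumes strict feasibility. At accuracy $1/4$, constructing a coupling takes $\widetilde\Omega(\sqrt{Nn})$ quantum and $\widetilde\Omega(N)$ classical queries in the worst case, for all $m$. If distinct states must have distinct prices, these bounds hold with $n-2$ in place of $n$. Finally, on any fixed one-asset lattice without marginal constraints, a Shannon capacity determines the per-date growth of the quantum query complexity of superhedging, at small constant accuracy, within a factor $2/\sqrt\pi$. All bounds count queries, and we make no claim about gate complexity.
\end{abstract}

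\section{Introduction}
Martingale optimal transport couples the distributions of an asset price at several dates so that the price has no drift. Quoted options determine these distributions, and the martingale couplings are the arbitrage-free models that reproduce the quotes. The largest expected payoff among them is the model-free upper price of a path-dependent contract~\cite{BHP,GHT}.

In the discrete problem, each date $k\in[m]$ has $n$ states with a prescribed distribution $\mu_k$. State $a$ carries the prices $s_{k,a}\in\R^d$ of $d$ assets. A payoff tensor $C$ assigns a number in $[0,1]$ to each of the $N=n^m$ paths $\idx=(i_1,\dots,i_m)$. The problem is
\begin{equation}\label{e:MT}\tag{MT}
V(C)=\max_{X\in\cM}\langle C,X\rangle ,
\end{equation}
where $\cM$ is the set of tensors $X\ge0$ with marginals $\proj_k(X)=\mu_k$ that satisfy
\begin{equation}\label{e:mart}
\sum_{i_{k+1},\dots,i_m}X_{\idx}\,(s_{k+1,i_{k+1}}-s_{k,i_k})=0
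\qquad\text{for all }k<m\text{ and all }(i_1,\dots,i_k).
\end{equation}
We assume throughout that $m,n\ge2$ and $\cM\neq\emptyset$. For additive accuracy $\varepsilon\in(0,1/2]$ we write $\kappa=1/\varepsilon$. Minimization and other bounded payoff ranges reduce to this form by an affine change of $C$.

If all prices are equal, then \eqref{e:mart} is vacuous and \eqref{e:MT} is ordinary multimarginal optimal transport. For that problem, Augustino et al.~\cite{Aug} construct an exactly feasible sparse coupling with $\widetilde O(m^4\sqrt{Nn}\,\kappa^3)$ quantum queries. They also show that $\sqrt{Nn}$ is the correct scale for fixed $m$ and sparse outputs. Robust pricing is among their motivations, and it requires the constraints \eqref{e:mart}. Numerical work on it solves large linear programs~\cite{GO,CLS}. We ask whether the quantum speedup survives these constraints.

There are three obstacles. First, \eqref{e:mart} has a constraint for every history, so the dual has $\Theta(dN/n)$ trading variables. For $m\ge4$, that is more variables than the number of queries we intend to make. Second, the usual rounding to exact marginals adds a coupling of the marginal deficits, and this destroys the martingale property. Third, one can eliminate the trading variables by backward induction, but this nests $m$ approximate searches. Even a constant loss per date changes the exponent of $N$ when $n$ is fixed.

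We handle the first two obstacles together. Section~\ref{s:cal} reduces \eqref{e:MT} to $\widetilde O(mn\kappa^2)$ approximate optimizations without marginal constraints, each on a tree with at most $N/n$ leaves. These calls select a small set of payoff entries. We read those entries, set the others to zero, and solve the resulting instance exactly. Feasibility is then automatic. The number of calls does not depend on the size of an optimal dual solution, so no Slater condition is needed.

Our main technical result removes the third obstacle for one asset. It estimates the superhedging price on any scenario tree with $L$ leaves and height $H$, to accuracy $\eta$, using
\[
\sqrt L\;(2/\eta)^{O(1)}\exp\bigl(O(\sqrt{H\log(2/\eta)})\bigr)
\]
queries. One step of backward induction optimizes over as many as $n^2/4$ two-point laws. However, some two-point law has value above $t$ exactly when some line through $(0,t)$ passes below both a down-move and an up-move. For a given slope, this requires only two searches over $n$ successors. We integrate over the slope inside a solution of the dual adversary program, whose norms scale as the $(-c)$th power of the distance to the threshold. The integration changes the two exponents from $(c,c)$ to $(c+1,c-1)$. A second integration, over lower thresholds, restores them. The total loss per date is $e^{O(1/c)}$, and we are free to take $c$ large.

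For several assets, a nested cutting-plane method gives the same dependence on $N$ when the numbers of dates and assets are fixed. We prove lower bounds that hold for every $m$ and every output size. We also show that on a fixed one-asset lattice, the cost of superhedging is governed by the capacity of the channel that maps a one-step model to a price move. Table~\ref{tab:main} lists the bounds for constructing a coupling.

\begin{table}[t]
\caption{Payoff queries for an exactly feasible $\varepsilon$-optimal martingale coupling, with $\Lambda=m\kappa\log n$. The lower bounds are for $\varepsilon=1/4$ and allow equal prices. Theorem~\ref{t:lower} also treats distinct prices.}
\label{tab:main}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Setting & Model & Bound & Reference\\
\midrule
One asset, $n\ge4$, any $m$ & Quantum & $\sqrt{Nn}\,\Lambda^{O(1)}e^{O(\sqrt{m\log\Lambda})}$ & Theorem~\ref{t:main}\\
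Fixed $d$ and $m$ & Quantum & $\widetilde O(\sqrt{Nn}\,\kappa^2)$ & Theorem~\ref{t:multi}\\
One asset, $n\ge4$, any $m$ & Quantum & $\Omega(\sqrt{Nn/\log(mn)})$ & Theorem~\ref{t:lower}\\
One asset, $n\ge4$, any $m$ & Classical & $\Omega(N/\log(mn))$ & Theorem~\ref{t:lower}\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{s:prelim} describes the model, and Section~\ref{s:cal} gives the reduction. Sections~\ref{s:one} and~\ref{s:multi} treat one asset and several assets. Section~\ref{s:compare} discusses related quantum methods, Section~\ref{s:lower} proves the lower bounds and the lattice theorem, and Section~\ref{s:discussion} lists what remains open.

\section{Preliminaries}\label{s:prelim}
Logarithms are natural, $(u)_+=\max\{u,0\}$, and $\widetilde O,\widetilde\Omega$ suppress factors polylogarithmic in $m$, $n$ and $\kappa$.

\subsection{Access model}
The entries of $C$ lie in a known finite set $\Sigma\subset[0,1]$ that contains $0$, such as a fixed-point grid. No bound depends on $|\Sigma|$. A query applies $|\idx\rangle|w\rangle\mapsto|\idx\rangle|w\oplus C_{\idx}\rangle$. Prices and marginals are known, and operations that do not query $C$ are free. We use the dual adversary bound in the following form.

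\begin{theorem}[Lee, Mittal, Reichardt, \v Spalek and Szegedy~\cite{LMRSS}]\label{t:adv}
Let $\mathcal D_1,\mathcal D_0$ be disjoint sets of strings of equal length over a finite alphabet. Suppose that vectors $\phi_{x,\ell},\psi_{x',\ell}$ in a real Hilbert space satisfy
\[
\sum_{\ell:\,x_\ell\ne x'_\ell}\langle\phi_{x,\ell},\psi_{x',\ell}\rangle=1,\qquad
\sum_\ell\|\phi_{x,\ell}\|^2\le W_1,\qquad
\sum_\ell\|\psi_{x',\ell}\|^2\le W_0
\]
for all $x\in\mathcal D_1$ and $x'\in\mathcal D_0$. Then $O(\sqrt{W_1W_0})$ quantum queries distinguish $\mathcal D_1$ from $\mathcal D_0$ with error at most $1/3$. The implied constant is absolute.
\end{theorem}
Only finitely many vectors are involved, so the ambient space may be infinite-dimensional.

\subsection{Scenario trees}
A \emph{scenario tree} is a finite rooted tree in which every non-root node $u$ has an increment $\xi_u\in\R^d$. For each internal node $v$, we require the polytope
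\[
P_v=\Bigl\{\theta\ge0:\ \sum_u\theta_u=1,\ \sum_u\theta_u\xi_u=0\Bigr\}
\]
to be nonempty, where $u$ ranges over the children of $v$. Choosing a point of $P_v$ at every internal node defines a \emph{martingale law} on the leaves. The law is \emph{pure} if every choice is a vertex. A vertex has at most $d+1$ nonzero entries, so a pure law on a tree of height $H$ has at most $(d+1)^H$ atoms. Every martingale law is a mixture of pure laws: write each choice as an average of vertices, and draw the vertices independently.

Given leaf payoffs $x$, set $f_\ell(x)=x_\ell$ at leaves and
\begin{equation}\label{e:bellman}
f_v(x)=\max_{\theta\in P_v}\sum_u\theta_uf_u(x)
=\min_{h\in\R^d}\max_u\bigl(f_u(x)-\langle h,\xi_u\rangle\bigr)
\end{equation}
at internal nodes. The second equality is LP duality, and both optima are attained. The root value $f(x)$ is the maximum of $\langle Q,x\rangle$ over martingale laws $Q$. It is also the least initial capital from which trading can cover $x$ on every path, so it is called the \emph{superhedging price}; see~\cite{BN}.

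We use payoffs $x=z+C$, where $z$ is a known real vector of arbitrary size. The baseline $\fb_v=f_v(z)$ is known, and
\begin{equation}\label{e:range}
\fb_v\le f_v(z+C)\le\fb_v+1 .
\end{equation}
An \emph{$\eta$-best response} to $z$ is a pure law $Q$ with $\langle Q,z+C\rangle\ge f(z+C)-\eta$.

To obtain scenario trees from \eqref{e:MT}, work backward from date $m-1$. Delete each state whose price is outside the convex hull of the surviving prices at the next date. By \eqref{e:mart}, no martingale visits a deleted state. For each $a$ with $\mu_{1,a}>0$, the surviving paths from $a$ form a scenario tree $\cT_a$ of height $m-1$, with at most $n$ children per node. We write $f_a$ for its root value. The nonnegative tensors that satisfy \eqref{e:mart} and have first marginal $\mu_1$ are exactly the sums $\sum_a\mu_{1,a}Q_a$, where $Q_a$ is a martingale law on $\cT_a$.

\section{Exact calibration from approximate best responses}\label{s:cal}
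\subsection{The partial dual}
We dualize only the marginals at dates $2,\dots,m$. For $y=(y_2,\dots,y_m)\in\R^{(m-1)n}$, put
\[
z^y_{\idx}=-\sum_{k\ge2}y_{k,i_k},\qquad
F_C(y)=\sum_{k\ge2}\langle\mu_k,y_k\rangle+\sum_a\mu_{1,a}f_a(z^y+C).
\]
Thus $F_C(y)$ is the cost of superhedging $C$ while holding the static option portfolio $y$. The function $F_C$ is convex, and LP duality gives $V(C)=\min_yF_C(y)$, with the minimum attained. By \eqref{e:range} and $V(0)=0$,
\begin{equation}\label{e:sandwich}
0\le F_0\le F_C\le F_0+1 .
\end{equation}
An \emph{$\varepsilon$-solution} is a triple $(X,y,\widehat V)$ with $X\in\cM$ and
\[
\widehat V\le\langle C,X\rangle\le V(C)\le F_C(y)\le\widehat V+\varepsilon .
\]

\begin{lemma}[Sparse optimal coupling]\label{l:sparse}
Problem \eqref{e:MT} has an optimal solution with at most $mn(d+1)^{m-1}$ atoms.
\end{lemma}
\begin{proof}
Write $X$ as a nonnegative combination of pure laws on the trees $\cT_a$. Only the $mn$ marginal equations constrain the coefficients. A basic optimal solution therefore uses at most $mn$ pure laws.
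\end{proof}

Choose one minimizer of $F_{C}$ for each of the finitely many $C\in\Sigma^N$, and let $Y$ be the convex hull of these points. This polytope does not depend on the actual input. Each chosen point has $F_0\le V(C)\le1$. Convexity and \eqref{e:sandwich} therefore give
\begin{equation}\label{e:Y}
0\le F_0\le1\quad\text{and}\quad F_{C}\le2\qquad\text{on }Y,\text{ for every }C\in\Sigma^N .
\end{equation}
The diameter of $Y$ may be very large, and we never use it.

\subsection{The calibration algorithm}
Algorithm~\ref{alg:cal} runs continuous exponential weights on $Y$. Its analysis uses the volume argument of Blum and Kalai~\cite{BK}. The idea of solving the instance formed by the oracle's answers also appears in~\cite{AB,Bli}. The additional step here is to subtract the known baseline $f_a(z^y)$ and truncate at zero, which makes the losses bounded.

\begin{algorithm}[t]
\caption{Exact calibration}\label{alg:cal}
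\begin{algorithmic}[1]
\State $\eta\gets\varepsilon/18$ and $T\gets\lceil mn\eta^{-2}\log(1/\eta)\rceil$
\State $w_1\gets$ the uniform distribution on $Y$, within its affine hull
\For{$t=1,\dots,T$}
\State Let $y_t$ be the mean of $w_t$, and draw $a_t\sim\mu_1$
\State Compute a response $Q_t$ to $z^{y_t}$ on $\cT_{a_t}$, and read $C$ on its support
\If{$\langle Q_t,z^{y_t}+C\rangle<f_{a_t}(z^{y_t})$}
\State Replace $Q_t$ by a pure law attaining $f_{a_t}(z^{y_t})$, and read $C$ on its support
\EndIf
\State $G_t(y)\gets F_0(y)+\bigl(\langle Q_t,z^y+C\rangle-f_{a_t}(z^y)\bigr)_+$
\State $w_{t+1}\gets$ the distribution proportional to $e^{-\eta G_t}w_t$
\EndFor
\State Let $C'$ equal $C$ on the supports of $Q_1,\dots,Q_T$ and zero elsewhere
\State \Return a sparse optimizer $X$ for $C'$, the average $\bar y=\frac1T\sum_ty_t$, and $\widehat V=V(C')$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Calibration]\label{t:cal}
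Let $\eta=\varepsilon/18$. Suppose that, for each $\cT_a$ and each $z$, a $q$-query procedure returns a pure law that is an $\eta$-best response with probability at least $1-\eta$. Then Algorithm~\ref{alg:cal} makes
\[
O\bigl(mn\kappa^2\log(2\kappa)\,\bigl(q+(d+1)^{m-1}\bigr)\bigr)
\]
queries and returns an $\varepsilon$-solution with probability at least $2/3$. Its coupling always lies in $\cM$ and has at most $mn(d+1)^{m-1}$ atoms.
\end{theorem}
\begin{proof}
The query count is immediate, and Lemma~\ref{l:sparse} supplies $X$. Since $C'\le C$, we always have $\widehat V=\langle C',X\rangle\le\langle C,X\rangle\le V(C)\le F_C(\bar y)$. By Markov's inequality, it suffices to prove
\begin{equation}\label{e:gap}
\E\bigl[F_C(\bar y)-V(C')\bigr]\le6\eta .
\end{equation}

Let $g_t=\int G_t\,dw_t$. After the replacement step, \eqref{e:range} shows that $Q_t$ is always within $1$ of optimal. Its expected suboptimality is therefore at most $2\eta$. Drop the positive part in $G_t$, and average over $a_t$ and $Q_t$. The term $f_{a_t}(z^y)$ then cancels the nonlinear part of $F_0(y)$, and what remains is affine in $y$. Conditional on the earlier rounds, this gives
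\[
\E g_t\ge\sum_{k\ge2}\langle\mu_k,(y_t)_k\rangle+\E\langle Q_t,z^{y_t}+C\rangle\ge F_C(y_t)-2\eta .
\]
By convexity of $F_C$,
\begin{equation}\label{e:learner}
\E F_C(\bar y)\le\E\Bigl[\frac1T\sum_tg_t\Bigr]+2\eta .
\end{equation}

By \eqref{e:Y}, we have $0\le G_t\le2$ on $Y$. Hoeffding's lemma gives
\begin{equation}\label{e:partition}
\log\int e^{-\eta\sum_tG_t}\,dw_1=\sum_t\log\int e^{-\eta G_t}\,dw_t\le-\eta\sum_tg_t+\frac{T\eta^2}2 .
\end{equation}
We next bound the left side from below. Since $C'=C$ on the support of $Q_t$,
\[
G_t(y)\le F_0(y)+\bigl(f_{a_t}(z^y+C')-f_{a_t}(z^y)\bigr),
\]
and the difference in parentheses lies in $[0,1]$. Let $\delta$ be the total variation distance between $\mu_1$ and the empirical distribution of $a_1,\dots,a_T$. Then $\frac1T\sum_tG_t(y)\le F_{C'}(y)+\delta$ for all $y$. This holds on every run, although $C'$ depends on the run.

Let $y^\star\in Y$ minimize $F_{C'}$. The set $(1-\eta)y^\star+\eta Y$ has $w_1$-measure at least $\eta^{mn}$. On this set, convexity and \eqref{e:Y} give $F_{C'}\le V(C')+2\eta$. Restricting the integral in \eqref{e:partition} to it yields
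\[
\frac1T\sum_tg_t\le V(C')+2\eta+\delta+\frac\eta2+\frac{mn\log(1/\eta)}{\eta T}
\le V(C')+\frac{7\eta}2+\delta .
\]
Finally, $\E\delta\le\frac12\sum_a\sqrt{\mu_{1,a}/T}\le\frac12\sqrt{n/T}\le\eta/2$. Together with \eqref{e:learner}, this proves \eqref{e:gap}.
\end{proof}

\section{Quantum superhedging for one asset}\label{s:one}
In this section $d=1$. Fix a scenario tree, a known vector $z$, and a real number $c\ge2$. The letters $x,x'$ range over the finitely many payoffs of the form $z+C$.

\subsection{Threshold systems}
We build adversary vectors for all thresholds at once. Their norms grow as the threshold approaches the true value.

\begin{definition}
A \emph{threshold system of size $K$} at a node $v$ consists of a real Hilbert space $\cH_v=\bigoplus_\ell\cH_{v,\ell}$, indexed by the leaves below $v$, and measurable maps $t\mapsto\phi_v(x,t)$ and $t\mapsto\psi_v(x,t)$ from $\R$ to $\cH_v$. They must satisfy the following conditions.
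\begin{enumerate}[label=(T\arabic*)]
\item If $t<f_v(x)$, then $\|\phi_v(x,t)\|^2\le(f_v(x)-t)^{-c}$. Otherwise $\phi_v(x,t)=0$.
\item If $t>f_v(x')$, then $\|\psi_v(x',t)\|^2\le K(t-f_v(x'))^{-c}$. Otherwise $\psi_v(x',t)=0$.
\item If $f_v(x')<t<f_v(x)$, then $\langle\phi_v(x,t),\psi_v(x',t)\rangle=1$.
\item If $x_\ell=x'_\ell$, then the $\cH_{v,\ell}$-components of $\phi_v(x,t)$ and $\psi_v(x',t)$ are orthogonal for every $t$.
\end{enumerate}
\end{definition}

Every leaf has a system of size $1$. Take $\cH_\ell=\R$ and
\[
\phi_\ell(x,t)=\mathbf 1[0<x_\ell-t\le1],\qquad\psi_\ell(x',t)=\mathbf 1[0<t-x'_\ell\le1].
\]
Condition (T3) holds because $x_\ell-x'_\ell\le1$, and the other conditions are immediate.

\begin{lemma}[Estimation from a threshold system]\label{l:estimate}
Suppose that the root has a threshold system of size $K$. For $\eta,\rho\in(0,1)$, one can estimate $f(z+C)$ within $\eta$, with failure probability at most $\rho$, using $O\bigl(\sqrt K\,(2/\eta)^{c+1}\log(2/(\eta\rho))\bigr)$ queries.
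\end{lemma}
\begin{proof}
Fix $t$, and apply Theorem~\ref{t:adv} to the leaf components of $\phi(x,t)$ and $\psi(x',t)$. Conditions (T3) and (T4) give the required identity. By (T1) and (T2), $O(\sqrt K(2/\eta)^c)$ queries distinguish $f\ge t+\eta/2$ from $f\le t-\eta/2$.

Run this test, amplified by majority vote, at each $t=\fb+j\eta/2$ with integer $0\le j\le2/\eta$. Return the largest accepted threshold, or $\fb$ if none is accepted. By \eqref{e:range}, the result is within $\eta$ of $f$ unless some test errs on an input that satisfies its promise.
\end{proof}

\subsection{One trading date}
Let $v$ be an internal node, and give each child $u$ a weight $\omega_u>0$. The main theorem uses unit weights, and Section~\ref{s:lattice} uses general ones. Let $\zeta$ be a standard logistic variable, so that
\[
\Pr[\zeta<s]=\frac1{1+e^{-s}}\quad(s\in\R),\qquad \E e^{s\zeta}=\frac{\pi s}{\sin\pi s}\quad(0<|s|<1).
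\]
A vertex $\theta$ of $P_v$ has one of two forms. It may be the point mass at a child $u$ with $\xi_u=0$, in which case we put $\Gamma(\theta)=\omega_u$. Otherwise it has masses $1-p$ and $p\le1/2$ on children $a$ and $b$ whose increments have opposite signs. In that case we put
\begin{equation}\label{e:Gamma}
\Gamma(\theta)=\omega_a\,\E\bigl[(1-p+pZ)^{-c-1}\bigr],\qquad
Z=(re^\zeta)^{1/c},\qquad
r=\frac{\omega_a\,p}{\omega_b(1-p)}=\frac{\omega_a|\xi_a|}{\omega_b|\xi_b|}.
\end{equation}

\begin{lemma}[One-step composition]\label{l:step}
Suppose that each child $u$ of $v$ has a threshold system of size $K_u$. Let $\Gamma$ be the minimum of $\Gamma(\theta)$ over the vertices of $P_v$. Then $v$ has a threshold system of size
\[
\frac{c+1}{(c-1)\Gamma}\sum_u\omega_uK_u .
\]
\end{lemma}
\begin{proof}
For each payoff $x$, fix an optimal vertex $\theta(x)$ and an optimal slope $h(x)$ in \eqref{e:bellman}. We define vectors for $x$ when $\sigma=f_v(x)-t$ is positive, and for $x'$ when $\sigma'=t-f_v(x')$ is positive. All other vectors are zero. Every formula below is measurable in $t$.

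\emph{Integrating over the slope.} Let $\widetilde\cH=\bigoplus_{u:\xi_u\ne0}L^2(\R;\cH_u)$, and let $S=\sum_{u:\xi_u\ne0}\omega_uK_u$. Define $\widetilde\psi(x',t)\in\widetilde\cH$ by giving its $u$-component as the function
\[
\tau\longmapsto\sqrt{\omega_u}\;\mathbf 1[\tau>t+h(x')\xi_u]\;\psi_u(x',\tau).
\]
By \eqref{e:bellman}, $f_u(x')\le f_v(x')+h(x')\xi_u$. Hence
\begin{equation}\label{e:noside}
\tau=t+h(x')\xi_u+w\text{ with }w>0\quad\Longrightarrow\quad\tau-f_u(x')\ge\sigma'+w .
\end{equation}
Condition (T2) for the children now gives
\begin{equation}\label{e:psitilde}
\|\widetilde\psi(x',t)\|^2\le S\int_0^\infty(\sigma'+w)^{-c}\,dw=\frac{S}{c-1}\,(\sigma')^{1-c}.
\end{equation}

Suppose that $\theta(x)$ is supported on a pair $a,b$ as in \eqref{e:Gamma}. For a slope $h$, define the two slacks
\[
\alpha=f_a(x)-t-h\xi_a,\qquad\beta=f_b(x)-t-h\xi_b .
\]
They satisfy $(1-p)\alpha+p\beta=\sigma$. Both are positive exactly on the interval $I$ of slopes where $0<\alpha<\sigma/(1-p)$. On $I$, put
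\[
R(h)=\frac{\alpha^{-c}}{\omega_a|\xi_a|}+\frac{\beta^{-c}}{\omega_b|\xi_b|},\qquad J=\int_I\frac{dh}{R(h)} .
\]
Let $\mathbf h$ be a random slope with density $1/(JR(h))$ on $I$. For $u\in\{a,b\}$, let $\rho_u$ be the density of $t+\mathbf h\xi_u$. Define $\widetilde\phi(x,t)\in\widetilde\cH$ by giving its $u$-component as
\[
\tau\longmapsto\omega_u^{-1/2}\rho_u(\tau)\,\phi_u(x,\tau)\qquad(u\in\{a,b\}),
\]
with all other components zero. Using (T1) and substituting $\tau=t+h\xi_u$, we obtain
\[
\|\widetilde\phi(x,t)\|^2\le\int_I\frac{R(h)}{(JR(h))^2}\,dh=\frac1J .
\]
To evaluate $J$, use $1-p+p\beta/\alpha=\sigma/\alpha$ to write
\[
\frac1{1+r(\alpha/\beta)^c}=\Pr\Bigl[Z<\frac\beta\alpha\Bigr]=\Pr\Bigl[\alpha<\frac{\sigma}{1-p+pZ}\Bigr].
\]
Changing variables from $h$ to $\alpha$ and applying Fubini's theorem gives
\[
J=\omega_a\int_0^{\sigma/(1-p)}\frac{\alpha^c\,d\alpha}{1+r(\alpha/\beta)^c}=\frac{\sigma^{c+1}}{c+1}\,\Gamma(\theta(x)).
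\]
Therefore
\begin{equation}\label{e:phitilde}
\|\widetilde\phi(x,t)\|^2\le\frac{c+1}{\Gamma}\,\sigma^{-c-1}.
\end{equation}

Now let $f_v(x')<t<f_v(x)$. If $\rho_u(\tau)>0$, then $\tau<f_u(x)$. If also $\tau>t+h(x')\xi_u$, then $\tau>f_u(x')$ by \eqref{e:noside}, so (T3) applies at $u$. It follows that
\begin{equation}\label{e:one}
\langle\widetilde\phi(x,t),\widetilde\psi(x',t)\rangle
=\sum_{u\in\{a,b\}}\Pr\bigl[(\mathbf h-h(x'))\xi_u>0\bigr]=1,
\end{equation}
because $\xi_a$ and $\xi_b$ have opposite signs and $\mathbf h$ has no atoms.

\emph{Restoring the exponents.} In $L^2((0,\infty);\widetilde\cH)$, define the functions
\[
\widehat\phi(x,t):\ w\mapsto\widetilde\phi(x,t-w),\qquad
\widehat\psi(x',t):\ w\mapsto\frac{c\,(\sigma'-w)_+^{c-1}}{(\sigma')^{c}}\;\widetilde\psi(x',t-w).
\]
The scalar factor in $\widehat\psi$ is a probability density on $(0,\sigma')$. For $w$ in that interval, $t-w$ still lies strictly between $f_v(x')$ and $f_v(x)$. Thus \eqref{e:one} gives $\langle\widehat\phi,\widehat\psi\rangle=1$. By \eqref{e:phitilde} and \eqref{e:psitilde},
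\begin{align*}
\|\widehat\phi(x,t)\|^2&\le\frac{c+1}\Gamma\int_0^\infty(\sigma+w)^{-c-1}dw=\frac{c+1}{c\,\Gamma}\,\sigma^{-c},\\
\|\widehat\psi(x',t)\|^2&\le\frac{c^2S}{(c-1)(\sigma')^{2c}}\int_0^{\sigma'}(\sigma'-w)^{c-1}dw=\frac{cS}{c-1}\,(\sigma')^{-c}.
\end{align*}

\emph{Children with zero increment.} Let
\[
\cH_v=L^2((0,\infty);\widetilde\cH)\oplus\bigoplus_{u:\xi_u=0}\cH_u,\qquad
\psi_v(x',t)=\widehat\psi(x',t)\oplus\bigoplus_{u:\xi_u=0}\sqrt{\omega_u}\,\psi_u(x',t).
\]
A child with $\xi_u=0$ has $f_u(x')\le f_v(x')$. Hence $\|\psi_v(x',t)\|^2\le\frac c{c-1}(\sigma')^{-c}\sum_u\omega_uK_u$, where the sum is now over all children.

If $\theta(x)$ is supported on a pair, let $\phi_v(x,t)=\widehat\phi(x,t)$. If it is the point mass at $u$, then $f_u(x)=f_v(x)$, and we let $\phi_v(x,t)=\omega_u^{-1/2}\phi_u(x,t)$, placed in the summand $\cH_u$. In both cases (T3) holds and $\|\phi_v(x,t)\|^2\le\frac{c+1}{c\Gamma}\sigma^{-c}$.

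The space $\cH_v$ inherits its decomposition by leaves from the children. The inner product in the component of a leaf $\ell$ is a weighted integral, or a multiple, of the corresponding inner products at one child. In each of those, the two vectors have the same threshold. So (T4) is inherited as well. Finally, multiply $\phi_v$ by $\sqrt{c\Gamma/(c+1)}$ and divide $\psi_v$ by the same number. This gives (T1) and (T2) with the stated size.
\end{proof}

\begin{theorem}[Superhedging on an arbitrary tree]\label{t:tree}
Consider a one-asset scenario tree with $L$ leaves and height $H$, a known vector $z$, and $\eta,\rho\in(0,1)$. The price $f(z+C)$ can be estimated within $\eta$, with failure probability at most $\rho$, using
\[
O\Bigl(\sqrt L\;\eta^{-3}\,e^{4\sqrt{H\log(2/\eta)}}\,\log\frac2{\eta\rho}\Bigr)
\]
queries. The constant is independent of $z$ and of the increments.
\end{theorem}
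\begin{proof}
Use unit weights. Then $r\le1$ in \eqref{e:Gamma}. Since $\sin s\ge s-s^3/6$ for $s\ge0$, and $c\ge2$,
\[
\E Z\le\frac{\pi/c}{\sin(\pi/c)}\le1+\frac3{c^2}.
\]
Jensen's inequality and $p\le1/2$ give
\[
\Gamma\ge\Bigl(1+\frac3{2c^2}\Bigr)^{-c-1}\ge e^{-9/(4c)} .
\]
Also $\frac{c+1}{c-1}\le e^{(2\log3)/c}$ for $c\ge2$. By Lemma~\ref{l:step}, the size at a node is at most $e^{5/c}$ times the sum of the sizes at its children. The root therefore has a system of size at most $e^{5H/c}L$. Apply Lemma~\ref{l:estimate} with $c=2+\sqrt{H/\log(2/\eta)}$.
\end{proof}

\subsection{From prices to couplings}
\begin{lemma}[Best responses for one asset]\label{l:response}
Consider a one-asset scenario tree of height $H\ge1$ with at most $n$ children per node, where $n\ge4$. Let $\eta\in(0,1)$ and $B=2H\eta^{-1}\log n$. There is a procedure that makes $n^{H/2}B^{O(1)}e^{O(\sqrt{H\log B})}$ queries and always returns a pure law. With probability at least $1-\eta$, this law is an $\eta$-best response.
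\end{lemma}
\begin{proof}
We first find a nearly optimal vertex at a node $v$. Call a set of children \emph{admissible} if the convex hull of their increments contains zero. Keeping only an admissible set of children gives another scenario tree rooted at $v$. Theorem~\ref{t:tree} estimates its value to any accuracy $\eta'$.

Start with all children. While at least three remain, split them into three nearly equal parts. An optimal vertex uses at most two children, so some union of two parts is admissible and has the same value. Estimate the values of the admissible unions of two parts, and keep the best. Once at most two children remain, their one-step law is unique unless there are two and both increments are zero. In that case, one more comparison selects a child. This takes at most $R=O(\log n)$ rounds, and each round loses at most $2\eta'$ in value if its estimates are correct.

Do this at the root, and recurse on the children in the support of the chosen vertex. With $\eta'=\eta/(2RH)$, the resulting pure law loses at most $\eta$. At depth $j$ we process at most $2^j$ nodes, each with at most $n^{H-j}$ leaves. Since $n\ge4$,
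\[
\sum_{j<H}2^jn^{(H-j)/2}\le Hn^{H/2}.
\]
There are at most $3R2^H$ estimates. Giving each one failure probability $\eta/(3R2^H)$ costs a further factor $B^{O(1)}$.
\end{proof}

\begin{theorem}[One asset and any number of dates]\label{t:main}
Let $d=1$, $n\ge4$ and $\cM\ne\emptyset$, and put $\Lambda=m\kappa\log n$. There is a quantum algorithm that makes
\[
\sqrt{Nn}\;\Lambda^{O(1)}\exp\bigl(O(\sqrt{m\log\Lambda})\bigr)
\]
payoff queries and returns an $\varepsilon$-solution of \eqref{e:MT} with probability at least $2/3$. Its coupling satisfies every marginal and martingale equation exactly and has at most $mn2^{m-1}$ atoms. The constants are absolute.
\end{theorem}
\begin{proof}
Use Lemma~\ref{l:response}, with $H=m-1$, in Theorem~\ref{t:cal}. The bound follows from $2^{m-1}\le n^{(m-1)/2}$ and $n\cdot n^{(m-1)/2}=\sqrt{Nn}$.
\end{proof}

\section{Several assets}\label{s:multi}
Identity \eqref{e:one} uses the order of the real line. For general $d$, we instead solve each instance of \eqref{e:bellman} by the center-of-gravity method. We need two known facts.

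The first is Gr\"unbaum's theorem~\cite{Gru}: a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. The second is generalized maximum finding~\cite[Appendix~C]{AGGW}. Suppose that a unitary prepares a distribution over outcomes with real scores, and that the score is at least $s$ with probability at least $p$. Then $O(p^{-1/2})$ uses of the unitary and its inverse return an outcome in the support, whose score is at least $s$ with probability at least $3/4$. The number $s$ need not be known.

Write $f_v=f_v(z+C)$. An \emph{$\eta$-estimator} for $v$ is a quantum algorithm whose output lies in $[f_v-\eta,f_v]$ with probability at least $2/3$. We also require all its possible outputs to lie in a known finite subset of $[\fb_v,\fb_v+1]$.

\begin{lemma}[One date with several assets]\label{l:multi}
Let $\eta,\rho\in(0,1/3]$. Suppose that $v$ has at most $n$ children, each with a $q$-query $\eta$-estimator. Then $q\sqrt n\,d\log^{O(1)}(nd/(\eta\rho))$ queries produce a vertex $\theta\in P_v$ and a number $\widehat f$ such that, with probability at least $1-\rho$,
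\[
f_v-3\eta\le\widehat f\le\sum_u\theta_uf_u\le f_v .
\]
In particular, the procedure is a $3\eta$-estimator for $v$.
\end{lemma}
\begin{proof}
For a vector $e$ indexed by the children, put
\[
G_e(h)=\max_u\bigl(e_u-\langle h,\xi_u\rangle\bigr),\qquad g(e)=\min_hG_e(h)=\max_{\theta\in P_v}\langle\theta,e\rangle .
\]
Consider the finitely many $e$ in which each $e_u$ is $\fb_u$ or a possible estimate for $u$. Let $Y$ be the convex hull of one minimizer of each such $G_e$. At each of these minimizers, $G_{\fb}\le G_e=g(e)\le\fb_v+1$. By convexity, $G_{\fb}\le\fb_v+1$ on $Y$. Hence $G_e\le g(e)+2$ on $Y$ for every such $e$.

Given $h$, we can find a child $u$ and an estimate $\widehat e\le f_u$ with
\begin{equation}\label{e:cut}
\widehat e-\langle h,\xi_u\rangle\ge f_v-\eta .
\end{equation}
To do so, reduce the failure probability of the estimators to $\rho'$ by taking medians, and run them coherently on a uniformly random child. The resulting state is within $O(\sqrt{\rho'})$ of an ideal state in which the child is uniform and every estimate is valid. In the ideal state, \eqref{e:cut} holds with probability at least $1/n$, by \eqref{e:bellman}. Maximum finding therefore succeeds with $O(\sqrt n)$ calls, and logarithmically many repetitions amplify it. Some unitary that prepares the ideal state is within $O(\sqrt{\rho'})$ of the real one in operator norm. Taking $\rho'$ inverse polynomial in $nd/(\eta\rho)$ makes all searches below succeed with total probability at least $1-\rho$.

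Start from $Y_1=Y$. At step $j$, let $h_j$ be the centroid of $Y_j$, obtain $(u_j,\widehat e_j)$ satisfying \eqref{e:cut} at $h_j$, and set
\[
Y_{j+1}=\{h\in Y_j:\langle h-h_j,\xi_{u_j}\rangle>0\}.
\]
Stop if this set is empty. After $O(d\log(1/\eta))$ steps, the remaining volume is less than $\eta^d$ times that of $Y$, measured in the affine hull of $Y$.

Let $e_u$ be the largest of $\fb_u$ and the estimates obtained for $u$, so that $e_u\le f_u$. By \eqref{e:cut}, every discarded point has $G_e\ge f_v-\eta$. Let $h^\star\in Y$ minimize $G_e$. By comparing volumes, some point of $(1-\eta)h^\star+\eta Y$ was discarded. At that point $G_e\le g(e)+2\eta$, so $g(e)\ge f_v-3\eta$. Return $\widehat f=g(e)$ and a vertex that maximizes $\langle\theta,e\rangle$.
\end{proof}

\begin{theorem}[Several assets]\label{t:multi}
Let $d\ge1$ and $\cM\ne\emptyset$. There is a quantum algorithm that makes
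\[
\sqrt{Nn}\;\kappa^2\,\bigl(d\log(N\kappa)\bigr)^{O(m)}
\]
payoff queries and returns an $\varepsilon$-solution of \eqref{e:MT} with probability at least $2/3$. Its coupling has at most $mn(d+1)^{m-1}$ atoms. For fixed $d$ and $m$, the query bound is $\widetilde O(\sqrt{Nn}\,\kappa^2)$.
\end{theorem}
\begin{proof}
Let $\eta=\varepsilon/18$ and $\eta_j=3^{j-m}\eta$. A leaf has an exact one-query estimator. By Lemma~\ref{l:multi} and induction, a node of height $j$ has an $\eta_j$-estimator that uses $n^{j/2}(d\log(N\kappa))^{O(j)}$ queries. The same procedure finds a vertex that loses at most $\eta_j$.

Apply it at the root of $\cT_a$, and recurse on the support of each chosen vertex. At most $(d+1)^m$ nodes are processed, so we give each call failure probability $\eta(d+1)^{-m}$. The total loss is at most $\sum_{j<m}\eta_j\le\eta$. This gives a best-response procedure with $n^{(m-1)/2}(d\log(N\kappa))^{O(m)}$ queries. Theorem~\ref{t:cal} completes the proof.
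\end{proof}

\section{Comparison with existing quantum approaches}\label{s:compare}
The closest earlier work is~\cite{Aug}, from which we take the oracle model and the goal of an explicit, exactly feasible output. Its Sinkhorn iteration stores $mn$ potentials. A direct martingale analogue would also store a potential for every history. We know of no earlier sublinear quantum query bound for \eqref{e:MT}.

One can also apply a general LP solver to the full dual, which for one asset has $N$ constraints and $M=\Theta(N/n)$ variables. Apers and Gribling~\cite{AG} describe methods that use $\widetilde O(\sqrt N M^5)$ and $\widetilde O(\sqrt NM)$ row queries. Neither is sublinear here. Even the bound $\sqrt{NM}$, which they conjecture to be optimal for general LPs, would give only $N/\sqrt n$.

Alternatively, \eqref{e:bellman} is a one-player game with chance whose actions are the vertices of $P_v$. There can be about $n^2/4$ actions per date. The square root of the number of action sequences is then about $(n/2)^{m-1}$, compared with $n^{(m-1)/2}$ in Theorem~\ref{t:tree}. The nested quantum estimators of Sun, Wang and Blanchet~\cite{SWB} and Raat et al.~\cite{Raat} also lose logarithmic factors at every level, as our Theorem~\ref{t:multi} does. They are designed for fixed depth or for trees that are wide relative to their depth, where their dependence on accuracy is better than ours.

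Section~\ref{s:one} builds on quantum formula evaluation~\cite{FGG}. Cleve, Gavinsky and Yonge-Mallo~\cite{CGY} evaluate min--max trees by passing a single threshold to all leaves. In our setting the threshold changes along each path according to an unknown hedge. The vectors in Lemma~\ref{l:step} can be viewed as flows and cuts in a continuous series--parallel network, in the sense of the effective-resistance analysis of Jeffery and Kimmel~\cite{JK}. What we add is the choice of network and the power-law bounds that it preserves.

\section{Lower bounds}\label{s:lower}
\subsection{Constructing a coupling}
We use the random Boolean tensors of~\cite[Section~7]{Aug}. That proof uses a hypergraph matching theorem, which requires fixed $m$, and its quantum part requires a sparse output. A fractional matching removes the first restriction. A direct adversary estimate in the style of Ambainis~\cite{Amb} removes the second.

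\begin{theorem}[Construction lower bound]\label{t:lower}
Let $m\ge2$ and $n\ge4$, with $N$ larger than an absolute constant, and put $n'=n-2$. There are marginals and one-asset prices, distinct at each date, for which the following holds. Any algorithm that returns a $1/4$-optimal $X\in\cM$ with probability at least $2/3$, for every Boolean payoff, needs
\[
\Omega\Bigl(\frac{(n')^{(m+1)/2}}{\sqrt{\log(mn)}}\Bigr)\text{ quantum queries}
\qquad\text{or}\qquad
\Omega\Bigl(\frac{(n')^{m}}{\log(mn)}\Bigr)\text{ classical queries}.
\]
The output may have any size. With equal prices and uniform marginals, the same bounds hold for $n'=n$.
\end{theorem}
\begin{proof}
\emph{The instance.} Let $\gamma=1/(100m)$. At every date, use the same $n'$ inner states, with distinct prices in $[-\gamma/2,\gamma/2]$ that sum to zero, and two outer states with prices $\pm1$. Let $\mu_k$ give mass $(1-\gamma)^{k-1}/n'$ to each inner state, and split the remaining mass equally between the outer states.

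Let $X^\circ$ be any coupling of $m$ uniform distributions on the inner states. We turn it into a martingale. After an inner history with current price $s$, let $\bar s$ be the conditional mean of the next price under $X^\circ$. With probability $1-\gamma$, take the next step according to $X^\circ$. With probabilities $\frac12\bigl(\gamma\pm(s-(1-\gamma)\bar s)\bigr)$, move to $\pm1$ and stay there. These probabilities are nonnegative, and the next price has mean $s$.

The inner marginals of this process are correct. The two outer masses are equal, because the price has mean zero and the inner states contribute zero to that mean. We obtain $X\in\cM$ with $X\ge0.99X^\circ$. In the equal-price case, all $n$ states are inner and we take $X=X^\circ$.

Put $\lambda=1000\log(mn)$ and $p=\lambda/(n')^{m-1}$. For large $N$, we have $p\le1/100$. Mark each inner path independently with probability $p$, and let $C$ be the indicator of the marks. By the Chernoff bound, with probability at least $1-2mne^{-\lambda/300}\ge63/64$, every inner state at every date lies on between $0.9\lambda$ and $1.1\lambda$ marked paths.

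On this event, give each marked path mass $1/(1.1\lambda n')$. All marginal masses are at most $1/n'$, and the total mass is at least $9/11$. Adding the normalized product of the marginal deficits gives a coupling $X^\circ$. Hence $V(C)\ge0.81$.

We may assume that the algorithm always returns an element of $\cM$, since feasibility can be checked without queries. Its output then has $X_{\idx}\le1/n'$, and
\begin{equation}\label{e:success}
\E\langle C,X\rangle\ge\tfrac23\cdot\tfrac{63}{64}\cdot0.56>\tfrac13 .
\end{equation}

\emph{Classical algorithms.} With $q$ queries, the algorithm sees at most $pq$ marks in expectation. Given its view, each unread inner path is marked with probability $p$. Thus $\E\langle C,X\rangle\le pq/n'+p$, and \eqref{e:success} gives $q=\Omega(n'/p)$.

\emph{Quantum algorithms.} Defer all measurements. For an inner path $\idx$ and $b\in\{0,1\}$, consider the run on $C$ with entry $\idx$ reset to $b$. Let $\Psi^{\idx,b}_t$ be its state before query $t$, and let $\Psi^{\idx,b}$ be its final state. Let $\Pi_{\idx}$ project onto query address $\idx$. Query $t$ changes the inner product of the two runs by at most $2\|\Pi_{\idx}\Psi_t^{\idx,0}\|\|\Pi_{\idx}\Psi_t^{\idx,1}\|$. Therefore
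\[
\|\Psi^{\idx,1}-\Psi^{\idx,0}\|^2\le4\sum_{t\le q}\|\Pi_{\idx}\Psi_t^{\idx,0}\|\,\|\Pi_{\idx}\Psi_t^{\idx,1}\|.
\]
Conditioning on $C_{\idx}$ shows that, for each $t$,
\[
\sum_{\idx}\E\Bigl[p\,\|\Pi_{\idx}\Psi_t^{\idx,1}\|^2+(1-p)\|\Pi_{\idx}\Psi_t^{\idx,0}\|^2\Bigr]\le1 .
\]
By Cauchy--Schwarz,
\[
\sum_{\idx}p\,\E\|\Psi^{\idx,1}-\Psi^{\idx,0}\|^2\le4q\sqrt{p/(1-p)} .
\]
Since $0\le n'X_{\idx}\le1$, its expectation in a final state $\Psi$ equals $\|A_{\idx}\Psi\|^2$ for a fixed contraction $A_{\idx}$. These expectations sum to at most $n'$. Consequently,
\begin{align*}
n'\,\E\langle C,X\rangle=\sum_{\idx}p\,\E\|A_{\idx}\Psi^{\idx,1}\|^2
&\le2\sum_{\idx}p\,\E\|A_{\idx}\Psi^{\idx,0}\|^2+2\sum_{\idx}p\,\E\|\Psi^{\idx,1}-\Psi^{\idx,0}\|^2\\
&\le\frac{2pn'}{1-p}+8q\sqrt{\frac p{1-p}} .
\end{align*}
Now \eqref{e:success} gives $q=\Omega(n'/\sqrt p)$.
\end{proof}

\begin{corollary}[Query complexity of construction]\label{c:tight}
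Consider the worst-case number of queries needed to construct an $\varepsilon$-optimal $X\in\cM$, where $\varepsilon\le1/4$.
\begin{enumerate}[label=(\roman*)]
\item Let $d=1$, $n\ge4$ and $\kappa=N^{o(1)}$ as $N\to\infty$. The complexity is $\sqrt{Nn}\,N^{\pm o(1)}$ quantumly and $N^{1-o(1)}$ classically. If $n\to\infty$, this remains true when prices must be distinct at each date.
\item Let $d\ge1$ and $m$ be fixed, and let $\kappa\le\log^{O(1)}n$. The complexity is $\widetilde\Theta(\sqrt{Nn})$ quantumly and $\widetilde\Theta(N)$ classically.
\end{enumerate}
\end{corollary}
\begin{proof}
Classically, $N$ queries suffice. In (i), we have $m\le\log N$ and $\log\Lambda=o(\log N)$, so the overhead in Theorem~\ref{t:main} is $N^{o(1)}$. If $n\to\infty$, then also $(1-2/n)^{m+1}=N^{-o(1)}$. The upper bound in (ii) is Theorem~\ref{t:multi}. All the lower bounds follow from Theorem~\ref{t:lower}, with any additional assets held constant.
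\end{proof}

\subsection{Fixed lattices and channel capacity}\label{s:lattice}
The preceding bound concerns a worst-case set of prices. We now fix the allowed moves and drop the marginal constraints. Let $\Xi\subset\R$ be a finite set that contains numbers of both signs. Consider the tree of height $H$ in which the increments at every node are $\Xi$. Rescaling the increments at a node does not change its polytope, so this also covers multiplicative lattices.

All nodes share one polytope $P$. Consider the channel whose input is a vertex $\theta$ of $P$ and whose output is a sample from $\theta$. Let $\Capa$ be its Shannon capacity in nats. Let $w$ be an optimal input distribution, and let $\nu$ be its output distribution. The optimality conditions~\cite[Theorem~4.5.1]{Gal} give $\KL(\theta\|\nu)\le\Capa$ for every vertex $\theta$. Each increment lies in the support of some vertex, so $\nu$ is positive.

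\begin{theorem}[Superhedging on a lattice]\label{t:lattice}
Fix $\Xi$ and $\delta>0$. The following bounds hold with constants that depend only on $\Xi$ and $\delta$.
\begin{enumerate}[label=(\roman*)]
\item For $C\in[0,1]^{\Xi^H}$, the price $f(C)$ can be estimated within $\varepsilon$, with probability at least $2/3$, using $\bigl(\frac4\pi e^{\Capa}+\delta\bigr)^{H/2}\kappa^{O(1)}$ quantum queries.
\item Estimating $f(C)$ within $1/3$, with probability at least $2/3$ for all Boolean $C$, takes $\Omega(e^{H(\Capa-\delta)/2})$ quantum or $\Omega(e^{H(\Capa-\delta)})$ classical queries.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Lemma~\ref{l:step} with $\omega=\nu$. These weights sum to one, so each level multiplies the size by $(c+1)/((c-1)\Gamma)$. A point mass has $\Gamma(\theta)=e^{-\KL(\theta\|\nu)}\ge e^{-\Capa}$. For a two-point vertex, the integrand in \eqref{e:Gamma} tends to $(re^\zeta)^{-p}$ as $c\to\infty$. By Fatou's lemma,
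\[
\liminf_{c\to\infty}\Gamma(\theta)\ge\nu_a\,r^{-p}\frac{\pi p}{\sin\pi p}
=e^{-\KL(\theta\|\nu)}\,\frac{\pi p(1-p)}{\sin\pi p}\ge\frac\pi4e^{-\Capa},
\]
where the last step uses $\sin\pi p\le4p(1-p)$. There are finitely many vertices, so a sufficiently large constant $c$ makes the factor per level at most $\frac4\pi e^{\Capa}+\delta$. Lemma~\ref{l:estimate} gives (i).

For (ii), draw a vertex from $w$ independently at every node, and let $Q$ be the resulting pure law. For each leaf $\ell$, we have $\E Q_\ell=\nu^{\otimes H}(\ell)$. Put $\tau=e^{-H(\Capa-\delta)}$, and set $C_\ell=1$ if $Q_\ell\ge\nu^{\otimes H}(\ell)/\tau$ and $C_\ell=0$ otherwise. By Markov's inequality, $\Pr[C_\ell=1]\le\tau$ for every $\ell$.

Now draw $\ell$ from $Q$. Under the joint law, $\log(Q_\ell/\nu^{\otimes H}(\ell))$ is a sum of $H$ independent, identically distributed bounded variables with mean $\Capa$. Hence $\E\langle Q,C\rangle\to1$ as $H\to\infty$, and $f(C)\ge0.9$ with probability $1-o(1)$.

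An estimator must therefore distinguish this random payoff from the zero payoff. A classical $q$-query algorithm finds a nonzero entry with probability at most $q\tau$. For a quantum algorithm, the hybrid argument~\cite{BBBV} bounds the expected distance between the two final states by $2q\sqrt\tau$. Both claims follow.
\end{proof}

\section{Discussion and limitations}\label{s:discussion}
For one asset, $n\ge4$ and $4\le\kappa\le N^{o(1)}$, constructing a martingale coupling has the same worst-case quantum query exponent as constructing an ordinary multimarginal coupling. The same holds for any fixed numbers of assets and dates. The algorithms also return a nearly optimal static hedge. They do not list the dynamic hedge, which has an entry for every history.

These are query bounds only. Unlike~\cite{Aug}, we give no gate count. We have not shown that the adversary construction or the weights on $Y$ can be implemented efficiently. The dependence on $\kappa$ is not optimized, and we do not know whether the factor $e^{O(\sqrt{m\log\Lambda})}$ is necessary. Theorem~\ref{t:lower} concerns constructing a coupling and does not apply to estimating $V(C)$ alone.

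Two questions about exponents remain. For $d\ge2$ and fixed $n$, Theorem~\ref{t:multi} gives no speedup as $m$ grows, and we have no analogue of Lemma~\ref{l:step}. For one-asset lattices, Theorem~\ref{t:lattice} places the growth factor per date between $e^{\Capa/2}$ and $(2/\sqrt\pi)e^{\Capa/2}$. We do not know whether the lower value is always attained.

\begin{thebibliography}{99}\small
\bibitem{AB} J.~M. Altschuler and E.~Boix-Adser\`a. Polynomial-time algorithms for multimarginal optimal transport problems with structure. \emph{Math. Program.} 199, 2023.
\bibitem{Amb} A.~Ambainis. Quantum lower bounds by quantum arguments. \emph{J. Comput. System Sci.} 64, 2002.
\bibitem{AGGW} J.~van Apeldoorn, A.~Gily\'en, S.~Gribling and R.~de Wolf. Quantum SDP-solvers: better upper and lower bounds. \emph{Quantum} 4:230, 2020.
\bibitem{AG} S.~Apers and S.~Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.
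\bibitem{Aug} B.~Augustino, Y.~Sun, A.~Acharya, S.~Chakrabarti, J.~L. Kim, S.~H. Sureshbabu and C.~Che. Faster algorithms for multimarginal optimal transport. arXiv:2608.09513, 2026.
\bibitem{BHP} M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.} 17, 2013.
\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1997.
\bibitem{Bli} J.~Blikstad, J.~van den Brand, Y.~Efron, S.~Mukhopadhyay and D.~Nanongkai. Nearly optimal communication and query complexity of bipartite matching. \emph{FOCS}, 2022.
\bibitem{BK} A.~Blum and A.~Kalai. Universal portfolios with and without transaction costs. \emph{Machine Learning} 35, 1999.
\bibitem{BN} B.~Bouchard and M.~Nutz. Arbitrage and duality in nondominated discrete-time models. \emph{Ann. Appl. Probab.} 25, 2015.
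\bibitem{CLS} C.~Che, T.~Lim and Y.~Sun. Dual attainment in multi-period multi-asset martingale optimal transport and its computation. arXiv:2602.02996, 2026.
\bibitem{CGY} R.~Cleve, D.~Gavinsky and D.~L. Yonge-Mallo. Quantum algorithms for evaluating min-max trees. arXiv:0710.5794.
\bibitem{FGG} E.~Farhi, J.~Goldstone and S.~Gutmann. A quantum algorithm for the Hamiltonian NAND tree. \emph{Theory Comput.} 4, 2008.
\bibitem{GHT} A.~Galichon, P.~Henry-Labord\`ere and N.~Touzi. A stochastic control approach to no-arbitrage bounds given marginals, with an application to lookback options. \emph{Ann. Appl. Probab.} 24, 2014.
\bibitem{Gal} R.~G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Gru} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{GO} G.~Guo and J.~Ob{\l}\'oj. Computational methods for martingale optimal transport problems. \emph{Ann. Appl. Probab.} 29, 2019.
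\bibitem{JK} S.~Jeffery and S.~Kimmel. Quantum algorithms for graph connectivity and formula evaluation. \emph{Quantum} 1:26, 2017.
\bibitem{LMRSS} T.~Lee, R.~Mittal, B.~W. Reichardt, R.~\v Spalek and M.~Szegedy. Quantum query complexity of state conversion. \emph{FOCS}, 2011.
\bibitem{Raat} M.~Raat, M.~Incerti-Medici, J.~R. Wootton, E.~van Nieuwenburg and D.~Bultrini. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511, 2026.
\bibitem{SWB} Y.~Sun, G.~Wang and J.~Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.
\end{thebibliography}
\end{document}
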